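# Weight Sharing and the Minimax Optimality of Score-based Generative Models for Compositional Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies whether score-based generative models (SGMs) avoid the curse of dimensionality whenever deep networks avoid it in regression. We first consider a score network that applies one ReLU network to many random tokens and pools the outputs by a softmax. Given enough tokens, and assuming only a second moment, penalized score matching competes with every neural energy model and every neural generator with $S$ weights. The cost is $S/n$ times a polynomial in the dimension, the depth and logarithms. Consequently, a single estimator attains the minimax rate $n^{-1/(2+\kappa)}$, up to logarithms, over hierarchical composition classes. Here $\kappa$ is the largest ratio of arity to effective smoothness, the smoothness is arbitrary, and the density may vanish. For ordinary feedforward networks we prove the rate $n^{-1/(2+\max\{\kappa,2\})}$, which is minimax for $\kappa\ge2$. Finally, we show that small feedforward SGMs that beat $n^{-1/4}$ in Hellinger distance would yield smaller circuits for satisfiability. Under an average-case, non-uniform form of the strong exponential time hypothesis, the threshold $\kappa=2$ is therefore sharp.

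## 1 Introduction

Score-based generative models [2] learn to remove Gaussian noise from data [3] and generate samples by running the learned denoiser through a reverse diffusion. For various classes of $s$-smooth densities on $\mathbb R^d$, they attain the minimax rate $n^{-s/(2s+d)}$ up to logarithms [4, 5, 6]. Fu and Lee [1] treat neural score estimation for sub-Gaussian targets with no density lower bound and $s\le2$. They name the curse of dimensionality as the first limitation of their theory.

Kernel methods attain the same rates, and classical estimators also benefit from the low-dimensional supports studied in [7, 8]. In regression, what distinguishes deep networks is their adaptation to *hierarchical compositions* of low-dimensional functions [9, 10]. This raises the following questions.

*If a network can represent a distribution economically, can an SGM learn it from correspondingly few samples? Are SGMs minimax optimal for compositional densities? Does the answer depend on the architecture?*

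The obstacle is that the score of a noised density is a ratio of $d$-dimensional integrals, and integration destroys compositional structure. Cole and Lu [11] obtained dimension-free but suboptimal rates for Barron-type perturbations of a Gaussian. Kwon et al. [12] and Fan, Gu and Li [13] obtained minimax rates for products of low-dimensional factors that are bounded away from zero. General compositions are left open in [13], and [12] conjectures that weight sharing can make approximation more efficient.

**Table 1.** Distribution estimation errors, up to logarithms. Earlier bounds are in total variation. Ours are in the stronger Hellinger distance.

| Paper | Assumption | Score network | Bound |
|---|---|---|---|
| [1] | sub-Gaussian, $s\le2$ | feedforward | $n^{-s/(2s+d)}$ |
| [4, 6] | $s$-smooth, bounded below | feedforward | $n^{-s/(2s+d)}$ |
| [12] | $r$-variate factors, bounded below | shared weights | $n^{-s/(2s+r)}$ |
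| [13] | $r$-variate factors, bounded below | feedforward | $n^{-s/(2s+r)}$ |
| Theorem 1 | second moment (smoothed target) | pooled | model error $+\sqrt{S/n}$ |
| Theorem 2 | any composition | pooled | $n^{-1/(2+\kappa)}$ |
| Theorem 3 | any composition | feedforward | $n^{-1/(2+\max\{\kappa,2\})}$ |
| Theorem 4 | some compositions, each $\kappa<2$ | feedforward | $\ge n^{-1/4-\eta}$ (conditional) |

### 1.1 Our contributions

**A transfer from networks to SGMs.** Theorem 1 compares an SGM with arbitrary neural energy models and generators. It needs no smoothness, positivity or sub-Gaussianity, and depends only polylogarithmically on the stopping time. Corollary 1 turns $L^2$ approximation theorems for ReLU networks into rates for SGMs.

**Minimax rates for compositional densities.** Theorem 2 gives the minimax rate adaptively for general compositions. Theorem 3 does so without weight sharing when $\kappa\ge2$.

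**A barrier for feedforward networks.** Proposition 1 converts any accurate feedforward SGM into a circuit for satisfiability. Theorem 4 deduces that feedforward score matching can need almost quadratically more samples than its pooled counterpart. Theorem 4 and Remark 1 rest on complexity assumptions. All other results are unconditional.

**Borrowed ideas.** Monte Carlo representations of scores appear in [11], and weight sharing is used for numerical integration in [12]. Our variance bound follows the Bernstein argument of [14, 1], and our importance sampling estimate is that of [15]. Batching table lookups by sorting is classical [16, 17]. Randomized Euler schemes for rough drifts are analyzed in [19]. Other computational obstructions for diffusion models are given in [20, 21].

Section 2 defines the estimators, Section 3 states the results, Section 4 outlines the arguments, and Section 5 concludes. The appendix contains full proofs.

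## 2 Preliminaries and Background

### 2.1 Notations and definitions

Let $\gamma=\mathcal N(0,I_d)$, let $Z\sim\gamma$, and let $\varphi_t$ be the density of $\mathcal N(0,tI_d)$. Put $P_t=P*\mathcal N(0,tI_d)$, with density $p_t$. The Hellinger distance $\mathsf H(P,Q)=\|\sqrt p-\sqrt q\|_2$ satisfies $\mathsf{TV}\le\mathsf H$ and $\mathsf H^2\le\min\{2\mathsf{TV},\mathrm{KL}\}$.

The letter $C$ denotes universal constants. The symbols $\lesssim$ and $O(\cdot)$ hide constants that may depend on $d$ and on the class in Assumption 2.

**ReLU networks.** For positive integers with $S\le2^L$, let $\mathcal{NN}(S,L)$ consist of the ReLU networks with at most $L$ affine layers, hidden widths at most $S$, and at most $S$ nonzero coefficients, each bounded by $2^L$. These networks are $4^{L^2}$-Lipschitz in the supremum norm. The *size* $|F|$ is the least value of $SL^2$ for which $F\in\mathcal{NN}(S,L)$.

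### 2.2 Score-based generative models

**Forward process.** We use the Brownian process, $X_t\overset{d}{=}X+\sqrt tZ$, on $[t_0,T]$. Here $n\ge3$ is the sample size, $T=n^2$ and $0<t_0\le1$. The rescaled score is
$$h_P(y,t)=\sqrt t\,\nabla\log p_t(y)=-\mathbb E[Z\mid X_t=y].$$

**Score networks.** For an integer $M\ge1$, set
$$\Lambda=8\log\bigl(nd\log(3M)/t_0\bigr),$$
and let $\Pi$ be the projection onto $[-\Lambda,\Lambda]^d$. A *predictor* is a measurable function of $(y,t)$ with values in this box. We consider two kinds.

* A **feedforward** predictor is $h_F(y,t)=\Pi F(y,t)$. In this case we put $M=1$.
* A **pooled** predictor uses tokens $\xi_1,\dots,\xi_M\sim\gamma$, drawn once, independently of each other and of the data. With $(u_j,v_j)=F(y,t,\xi_j)\in\mathbb R\times\mathbb R^d$, it is
$$h_F(y,t)=\frac{\sum_{j}e^{u_j}\,\Pi v_j}{\sum_{j}e^{u_j}}.\tag{1}$$

Formula (1) is a token-wise network followed by attention pooling [22]. Its number of trainable weights does not depend on $M$.

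**Score matching.** The denoising loss and the score error are
$$\ell(h,x)=\int_{t_0}^T\mathbb E\|h(x+\sqrt tZ,t)+Z\|_2^2\,\frac{dt}t,\qquad \mathcal E_P(h)=\int_{t_0}^T\|h(\cdot,t)-h_P(\cdot,t)\|_{L^2(P_t)}^2\,\frac{dt}t .$$
The difference $\mathbb E\ell(h,X)-\mathcal E_P(h)$ does not depend on $h$.

**Sampling.** Let $P^h$ be the law at time $T-t_0$ of the solution of
$$d\widehat Y_\tau=(T-\tau)^{-1/2}h(\widehat Y_\tau,T-\tau)\,d\tau+dB_\tau,\qquad \widehat Y_0\sim\mathcal N(0,TI_d).$$
The standard Girsanov bound (see [23]) is
$$\mathrm{KL}(P_{t_0}\|P^h)\le\tfrac12\mathcal E_P(h)+\mathbb E\|X\|_2^2/(2T).\tag{2}$$

**Problem statement.** Given i.i.d. observations $x^{(1)},\dots,x^{(n)}\sim P$ and a large universal constant $C_0$, take a measurable minimizer over all ReLU networks,
$$\widehat F\in\arg\min_F\Bigl\{\frac1n\sum_{i=1}^n\ell(h_F,x^{(i)})+\mathrm{pen}(F)\Bigr\},\qquad \mathrm{pen}(F)=\frac{C_0d\Lambda^4|F|}n.\tag{3}$$
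A minimizer exists because only finitely many compact parameter sets are relevant. Write $\widehat h=h_{\widehat F}$ and $\widehat P=P^{\widehat h}$. Expectations involving $\widehat P$ are over the data and the tokens.

## 3 Main Results

### 3.1 Assumptions

**Assumption 1 (Second moment).** $\mathbb E\|X\|_2^2\le n$.

Call a function *$(s,K)$-smooth* if its derivatives of order less than $s$ are bounded by $K$, and those of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$ and constant $K$.

**Assumption 2 (Compositional density).** $P$ has density $p=f^2/\|f\|_2^2$ on $[0,1]^d$, where $\|f\|_2\ge1/K$, $K\ge2$, and
$$f=g_J\circ\dots\circ g_1,\qquad g_i:[0,1]^{d_{i-1}}\to[0,1]^{d_i},\quad d_0=d,\quad d_J=1.$$
Each coordinate of $g_i$ is an $(s_i,K)$-smooth function of at most $r_i\ge1$ of its arguments.

Fixing these parameters defines a *compositional class* $\mathcal P$. Following [9], its *exponent* is
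$$\kappa=\max_{1\le i\le J}\frac{r_i}{s_i\alpha_i},\qquad\text{where }\alpha_i=\prod_{l>i}\min\{s_l,1\}.$$
Appending a smooth outer layer covers densities whose logarithm is compositional, and compositional densities that are bounded below. The models of [12, 13] have $\kappa=r/s$.

The last assumption is used only in Theorem 4. For a formula $\Phi(a,z)$, call $a$ *satisfiable* if some *witness* $z$ makes $\Phi(a,z)$ true. A circuit *fails* on $a$ if $a$ is satisfiable and the circuit does not output a witness.

**Assumption 3 (Average-case, non-uniform strong exponential time hypothesis).** For each $\delta>0$ there are integers $k,c\ge2$ with the following property. For infinitely many $N$, there is a $k$-CNF formula $\Phi$ on $\{0,1\}^{cN}\times\{0,1\}^N$ such that every Boolean circuit of size at most $2^{(1-\delta)N}$ fails on at least a $2^{-\delta N}$ fraction of all $a$.

A natural candidate is random $k$-SAT near its threshold on a fixed hypergraph, with $a$ listing the signs of the literals. Known algorithms save only a fraction of the exponent that vanishes as $k\to\infty$; see [25]. We do not know how to derive Assumption 3 from the usual worst-case hypothesis [24].

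### 3.2 Score and distribution estimation by pooled networks

**Theorem 1 (Oracle inequality against neural models).** Let $P$ satisfy Assumption 1. Let $Q$ be one of the following.

(a) An energy model $Q(dx)\propto e^{-U(x)}\gamma(dx)$ with $U\in\mathcal{NN}(S,L)$, where $M\ge n\|dQ/d\gamma\|_\infty$.

(b) The law of $G(Z)$ for a generator $G\in\mathcal{NN}(S,L)$ with values in $[-n,n]^d$, where $M\ge n(1+n/\sqrt{t_0})^d$.

Then the pooled estimator satisfies
$$\mathbb E\,\mathcal E_P(\widehat h)+\mathbb E\,\mathrm{KL}(P_{t_0}\|\widehat P)\le Cd\Lambda^3\,\mathsf H^2(P_{t_0/2},Q_{t_0/2})+(dL\Lambda)^C\,\frac Sn .$$

The estimator does not know $Q$, $S$ or $L$. The number of tokens enters the bound only through $\log\log M$. In particular, if $P$ is itself such a model, the sample complexity is polynomial in $d$ however multimodal $P$ is.

**Corollary 1 (Transfer of approximation rates).** Let $P$ have a density $p\le A$ on $[0,1]^d$. Let $n\ge d$ and $M\ge6^{d+1}An$. For every $g\in\mathcal{NN}(S,L)$, the left side in Theorem 1 is at most
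$$Cd\Lambda^3\|\sqrt p-g\|_{L^2([0,1]^d)}^2+\bigl(dL\Lambda\log(3A)\bigr)^C\frac Sn .$$

### 3.3 Distribution estimation errors for compositional densities

In the rest of Section 3 we fix $t_0=n^{-\log n}$, and we give pooled networks $M=n^2$ tokens. Neither estimator then depends on the class.

**Theorem 2 (Pooled networks are minimax optimal).** For every compositional class, the pooled estimator satisfies
$$\sup_{P\in\mathcal P}\mathbb E\,\mathsf H(P,\widehat P)\lesssim n^{-1/(2+\kappa)}\log^Cn .$$
Suppose, as in [9], that $r_i\le\min\{d_0,\dots,d_{i-1}\}$ for an index $i$ attaining $\kappa$. Then every estimator $\widetilde P$ has $\sup_{P\in\mathcal P}\mathbb E\,\mathsf{TV}(P,\widetilde P)\gtrsim n^{-1/(2+\kappa)}$.

**Theorem 3 (Feedforward networks).** For every compositional class, the feedforward estimator satisfies
$$\sup_{P\in\mathcal P}\mathbb E\,\mathsf H(P,\widehat P)\lesssim \bigl(n^{-1/(2+\kappa)}+n^{-1/4}\bigr)\log^Cn .$$

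In both theorems, $\mathbb E\,\mathcal E_P(\widehat h)$ obeys the square of the stated upper bound.

### 3.4 A barrier for feedforward networks

**Proposition 1 (From SGMs to satisfiability).** Fix integers $k,c\ge2$, and fix $\kappa\in(0,2)$ and $\delta\in(0,1)$. There is a compositional class $\mathcal P$ with exponent $\kappa$ such that the following holds for all large $N$.

To every $k$-CNF formula $\Phi$ on $\{0,1\}^{cN}\times\{0,1\}^N$ there corresponds a law $P_\Phi\in\mathcal P$. If $2^N\le n\le2^{N^2}$ and $h_F$ is feedforward with $|F|\le2^N$, then some Boolean circuit of size $|F|N^{O(1)}$ fails on a fraction
$$\lesssim 2^{(1+\delta)N}\,\mathsf H^2(P_\Phi,P^{h_F})$$
of all $a$.

**Theorem 4 (The threshold $\kappa=2$ is sharp).** Suppose Assumption 3 holds. For every $\kappa\in(0,2)$ and $\eta>0$, there are $\delta>0$ and a compositional class with exponent $\kappa$ which, for infinitely many $n$, contains a law $P$ with both properties below.

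(i) Every feedforward network with $|F|\le n^{(1+\delta)/2}$, however trained, has $\mathsf H(P,P^{h_F})\ge2n^{-1/4-\eta}$.

(ii) The feedforward estimator has $\mathbb E\,\mathsf H(P,\widehat P)\ge n^{-1/4-\eta}$.

For small $\kappa$, the same training rule (3) thus has a rate close to $n^{-1/2}$ with pooling and close to $n^{-1/4}$ without it.

**Remark 1.** A much weaker assumption already separates the network sizes. Suppose that, for some $k,c$ and $\theta>0$ and infinitely many $N$, some $\Phi$ needs circuits of size $2^{\theta N}$ to find witnesses for *all* satisfiable $a$. This holds if Goldreich's local function [26] is exponentially hard for circuits to invert.

Take $\epsilon=2^{-(c+2)N}$ and $n=\epsilon^{-2}$. By Proposition 1, Hellinger accuracy $\epsilon N^{O(1)}$ requires feedforward size $\epsilon^{-\theta'}$, with $\theta'>0$ independent of $\kappa$. The pooled networks built for Theorem 2 reach this accuracy with size $\epsilon^{-\kappa}N^{O(1)}$. This gives a conditional form of the conjecture in [12].

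## 4 Proof Sketch

### 4.1 Proof sketch of Theorems 1 and 2

Lemma 2 replaces the target by any model $Q$ at a Hellinger cost. The score of $Q$ is a posterior mean, which importance sampling estimates by a ratio of the form (1). The variance is large where the noised density is small. However, the score error is weighted by that same density, and the two factors cancel (Lemma 3). This is why no density lower bound is needed. All Monte Carlo samples pass through the same weights, so they add almost no entropy.

### 4.2 Proof sketch of Theorem 3

Accuracy $\epsilon$ requires $\epsilon^{-2}$ evaluations of a function described by tables of size $\epsilon^{-\kappa}$. Separate copies would cost the product of these numbers. Sorting the queries together with the table entries costs only their sum (Lemma 6).

### 4.3 Proof sketch of Theorem 4

We encode $a$ in the leading binary digits of $x$ and $z$ in the following digits, and we place mass only on witnesses. An accurate sampler, started at a coarse location $a$, must move to a witness. Because its drift is clipped, it can be simulated with polylogarithmically many network evaluations, however rough the network is (Lemma 7).

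## 5 Conclusion and Discussion

### 5.1 Conclusion

With one pooling layer, SGMs inherit the approximation rates of deep networks and are minimax optimal for compositional densities. Feedforward SGMs are optimal for $\kappa\ge2$. Under Assumption 3, they are suboptimal on some class for each $\kappa<2$.

### 5.2 Limitations and future work

**Computation.** We assume exact minimization over sparse networks and a continuous-time sampler. Theorem 1 can require exponentially many tokens, although Theorem 2 uses only $n^2$. The constants in Theorems 2 and 3 depend on $d$.

**Scope of the barrier.** Theorem 4 concerns Hellinger loss and densities that vanish on part of the cube. It does not exclude larger feedforward networks regularized in another way. Nor does it exclude better rates on special classes, such as those of [13].

# Appendix

Put $R=e^\Lambda$ and $V=2d\Lambda^3$. The definition of $\Lambda$ gives
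$$\int_{t_0}^T\frac{dt}t\le\frac\Lambda4,\qquad \Lambda\,\mathbb E\|Z-\Pi Z\|_2^2\le\Lambda de^{-\Lambda^2/2}\le\frac1n,\qquad 2dMe^{-R^2/(8n^2)}\le R^{-2}.\tag{4}$$
Every predictor has $\mathcal E_P(h)\le V$. By Jensen's inequality, $\bar h=\Pi h_P$ has $\mathcal E_P(\bar h)\le1/n$.

The softmax is $2$-Lipschitz from $\ell^\infty$ to $\ell^1$. Hence:

$(\ast)$ Changing all $u_j$ and $v_j$ by at most $1/R$ changes each coordinate of (1) by at most $3\Lambda/R$.

## A Neural Network Score Estimation

### A.1 An oracle inequality

**Lemma 1.** Under Assumption 1, for either architecture and every fixed network $F$,
$$\mathbb E\bigl[\mathcal E_P(\widehat h)+|\widehat F|/n\bigr]\le C\,\mathbb E\,\mathcal E_P(h_F)+Cd\Lambda^4|F|/n .$$

*Proof.* Comparison with the zero network shows that $|\widehat F|\le Cn$ always. By (4), the event that some token leaves $[-R,R]^d$ therefore contributes at most $CV/R^2$. Condition on tokens inside this box. Write $\mathcal E=\mathcal E_P$, and let $\mathbb P_n$ be the empirical measure.

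**Step 1: Variance.** Let $\|g\|_x^2=\int_{t_0}^T\mathbb E\|g(x+\sqrt tZ,t)\|_2^2\,dt/t$. For predictors $h,h'$, apply Cauchy–Schwarz to $\langle h-h',h+h'+2Z\rangle$. This gives
$$|\ell(h,x)-\ell(h',x)|\le\sqrt V\,\|h-h'\|_x\le V.\tag{5}$$
Put $D_h=\ell(h,\cdot)-\ell(\bar h,\cdot)$, so that $PD_h=\mathcal E(h)-\mathcal E(\bar h)$. Since $\Pi$ is a contraction, (5) gives $PD_h^2\le V\mathcal E(h)$. By Bernstein's inequality, with probability at least $1-2e^{-w}$,
$$|(\mathbb P_n-P)D_h|\le\tfrac12\mathcal E(h)+3Vw/n.\tag{6}$$

**Step 2: Covering.** Consider inputs bounded by $R$. Changing each nonzero coefficient of $F\in\mathcal{NN}(S,L)$ by at most $\varepsilon$, within the class, changes the output by at most $LS4^{L^2}R\varepsilon$. There are at most $LS^L(1+L(S+2d+2)^2)^S$ choices of shape and sparsity pattern. Thus $\mathcal{NN}(S,L)$ has a $1/R$-net on these inputs, of log-cardinality at most $CSL^2\Lambda$.

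By $(\ast)$, (4) and (5), passing to the net changes $\ell(h_F,x)$ by at most
$$e(x)=CV\bigl(R^{-1}+\mathbf 1\{\|x\|_\infty>R/2\}\bigr).$$
Assumption 1 gives $Pe\le CV/n$.

**Step 3: Union bound.** Apply (6) on every net with $w=CSL^2\Lambda+u$. With probability at least $1-e^{-u}$, all networks satisfy
$$|(\mathbb P_n-P)D_{h_F}|\le\tfrac12\mathcal E(h_F)+\tfrac12\mathrm{pen}(F)+3Vu/n+2(\mathbb P_n+P)e,$$
provided $C_0$ is large enough. On this event, (3) yields
$$\mathcal E(\widehat h)+\mathrm{pen}(\widehat F)\le3\mathcal E(h_F)+3\,\mathrm{pen}(F)+12Vu/n+8(\mathbb P_n+P)e .$$
Integrating this tail bound in $u$ proves the lemma. ∎

### A.2 Changing the target at a Hellinger cost

**Lemma 2.** For all laws $P,Q$ and every predictor $h$,
$$\mathcal E_P(h)\le C\mathcal E_Q(h)+CV\,\mathsf H^2(P_{t_0/2},Q_{t_0/2})+2/n .$$

*Proof.* Put $P'=P_{t_0/2}$, $Q'=Q_{t_0/2}$ and $g=h-\bar h$, where $\bar h=\Pi h_P$. Let $a_t=\sqrt{t/(t-t_0/2)}\le\sqrt2$. Evaluating $g$ and $h$ at $(x+\sqrt{t-t_0/2}\,Z,\,t)$, define
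$$I_1(x)=\int_{t_0}^T\mathbb E\|g\|_2^2\,\frac{dt}t,\qquad I_2(x)=\int_{t_0}^T\mathbb E\langle g,h+a_tZ\rangle\,\frac{dt}t .$$
Then $I_1\le V$ and $I_2^2\le VI_1$.

If $x\sim P'$, the conditional mean of $-a_tZ$ given the evaluation point is $h_P$. If $x\sim Q'$, it is $h_Q$. The projection property gives $\langle h-\bar h,\bar h-h_P\rangle\ge0$. Therefore
$$P'I_2\ge P'I_1,\qquad Q'I_2\le\sqrt{Q'I_1\cdot\mathcal E_Q(h)} .$$

Set $a=\sqrt{P'I_1}$ and $w=\sqrt V\,\mathsf H(P',Q')$. The triangle inequality in $L^2$ gives $\sqrt{Q'I_1}\le a+w$. Cauchy–Schwarz gives
$$|P'I_2-Q'I_2|\le\mathsf H(P',Q')\Bigl(\sqrt{P'I_2^2}+\sqrt{Q'I_2^2}\Bigr)\le w(2a+w).$$
Combining these bounds, $a^2\le(a+w)\sqrt{\mathcal E_Q(h)}+w(2a+w)$. Hence $a^2\le C(\mathcal E_Q(h)+w^2)$. Finally, $\mathcal E_P(h)\le2a^2+2\mathcal E_P(\bar h)$. ∎

## B Score Approximation by Pooled Networks

### B.1 Monte Carlo denoising without a density lower bound

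We define a point $x(y,t,\xi)$, a weight $W(y,t,\xi)$ and a number $A$ in two situations.

(a) If $dQ/d\gamma=w\le A$, put
$$x=\frac y{1+t}+\sqrt{\frac t{1+t}}\,\xi,\qquad W=\varphi_{1+t}(y)\,w(x).$$

(b) If $Q$ is the law of $G(Z)\in[-n,n]^d$, put
$$x=G(\xi),\qquad W=\varphi_t(y-x),\qquad A=(1+n/\sqrt{t_0})^d.$$

For i.i.d. $\xi_1,\dots,\xi_m\sim\gamma$, write $x_j$ and $W_j$ for the values at $\xi_j$. With the convention $0/0=0$, let
$$h^{\rm MC}(y,t)=\frac{\sum_{j\le m}W_j\,\Pi\bigl((x_j-y)/\sqrt t\bigr)}{\sum_{j\le m}W_j}.$$

**Lemma 3.** In both situations, $\mathbb E\,\mathcal E_Q(h^{\rm MC})\le4VA/m+2/n$.

*Proof.* For every bounded $\psi$,
$$\int\psi(x(y,t,\xi))\,W\,\gamma(d\xi)=\int\psi(x)\varphi_t(y-x)\,Q(dx),\qquad\int\sup_\xi W\,dy\le A.\tag{7}$$
In (a), this follows from $\varphi_1(x)\varphi_t(y-x)=\varphi_{1+t}(y)\varphi_{t/(1+t)}(x-y/(1+t))$. In (b), the identity is immediate, and the last integral is at most $(1+2n/\sqrt{2\pi t})^d$.

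Fix $(y,t)$ and one coordinate. Put $\omega_j=W_j/q_t(y)$, and let $\bar\omega$ be their average. Then $\mathbb E\omega_j=1$ and $\mathbb E\omega_j^2\le\sup_\xi W/q_t(y)$. Let $v_j$ and $\hat\mu$ be the chosen coordinates of the $j$th clipped vector and of $h^{\rm MC}$. With $\mu=\mathbb E\,\omega_jv_j$,
$$\hat\mu-\mu=\frac1m\sum_j\omega_j(v_j-\mu)+(1-\bar\omega)(\hat\mu-\mu).$$
Both $|v_j-\mu|$ and $|\hat\mu-\mu|$ are at most $2\Lambda$. Hence
$$\mathbb E(\hat\mu-\mu)^2\le\frac{16\Lambda^2\sup_\xi W}{m\,q_t(y)} .$$
Sum over coordinates and integrate against $q_t(y)\,dy\,dt/t$. By (7), the total is at most $2VA/m$.

Again by (7), the vector of the $\mu$'s is $\mathbb E[\Pi(-Z)\mid X_t=y]$ under $Q$. Its score error is at most $1/n$ by (4). The triangle inequality completes the proof. ∎

### B.2 Neural network approximations for basic functions

We use [27, Proposition 3]: multiplication on $[-1,1]^2$ is approximated uniformly within $\varepsilon$ by a ReLU network with $O(\log(2/\varepsilon))$ layers and weights. The weights of that construction are bounded by a constant.

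**Lemma 4.** Let $A\ge3$. Each of the following is approximated uniformly within $1/A$ by a network with $S,L\le C\log^CA$: multiplication on $[-A,A]^2$, and the functions $\log x$, $1/x$ and $x^{\pm1/2}$ on $[1/A,A]$.

*Proof.* Multiplication follows by rescaling. For each other function $\psi$, put $k=\lceil\log_2A\rceil$ and write
$$\psi(x)=\psi(2^{-k})+\sum_{j=-k}^{k-1}\bigl[\psi\bigl(\min\{\max\{x,2^j\},2^{j+1}\}\bigr)-\psi(2^j)\bigr].$$
On each dyadic interval, the Taylor series at the midpoint converges geometrically with ratio $1/3$. Truncate it at degree $C\log A$ and evaluate it by approximate multiplications. ∎

### B.3 Proof of Theorem 1

Take $m=M$ in Lemma 3, so that $A/M\le1/n$. Then $h^{\rm MC}$ has the form (1) with $v=(x-y)/\sqrt t$. The logit is $u=-U(x)$ in case (a) and $u=-\|v\|_2^2/2$ in case (b).

We build a network $F$ that computes $(u,v)$ within $1/R$ whenever $\|y\|_\infty,\|\xi\|_\infty\le R$ and $t\in[t_0,T]$.

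* In case (a), use Lemma 4 to compute $v$, and to compute $x$ within $4^{-L^2}/R$. Then apply one copy of $U$.
* In case (b), apply one copy of $G$, and then use Lemma 4.

In both cases $|F|\le(dL\Lambda)^CS$, and $F$ does not depend on the tokens.

By (4), some token leaves $[-R,R]^d$ with probability at most $R^{-2}$. Also $Q_t(\|y\|_\infty>R)\le R^{-2}$; in case (a) this uses $q_t\le M\varphi_{1+t}$. Thus $(\ast)$ and Lemma 3 give $\mathbb E\,\mathcal E_Q(h_F)\le CV/n$. Now apply Lemma 2, Lemma 1 and (2). ∎

### B.4 Proof of Corollary 1

Let $\epsilon=\|\sqrt p-g\|_2+n^{-1/2}$, and let $\pi$ be the projection onto $[0,1]^d$. Let $\bar g$ be $g\circ\pi$ clipped to $[n^{-1/2},\sqrt A]$. By Lemma 4, some network $U$ is uniformly within $1/n$ of
$$-2\log\bar g(x)-\tfrac12\|\pi x\|_2^2+2Adn\|x-\pi x\|_1 .$$
Its parameters exceed $S$ and $L$ by a factor of at most $(dL\Lambda\log(3A))^C$.

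Put $q=e^{-U-\|x\|_2^2/2}$. On the cube, $\sqrt q/\bar g\in[e^{-1/2n},e^{1/2n}]$. Outside it, $q$ has mass at most $2A[(1+1/(Adn))^d-1]\le4/n$. Hence $\|\sqrt q-\sqrt p\|_2\le C\epsilon$.

If $C\epsilon>1/2$, the claim follows from $\mathcal E_P\le V$ and (2). Otherwise $\int q\ge1/4$, and the law $Q$ proportional to $q$ satisfies
$$\mathsf H(P,Q)\le2C\epsilon,\qquad dQ/d\gamma\le4e^{1/3}(2\pi e)^{d/2}A\le6^{d+1}A .$$
Apply Theorem 1(a), noting that convolution does not increase $\mathsf H$. ∎

## C Compositional Densities

Here $t_0=n^{-\log n}$ and $\Lambda\asymp\log^2n$. We may assume that $n$ is large.

### C.1 Controlling early stopping errors

Under Assumption 2, $p$ is bounded and is $\alpha_0$-Hölder on the cube. Hence $\|p-p(\cdot-v)\|_1\lesssim\|v\|_2^{\alpha_0}$. Averaging over $v=\sqrt{t_0}Z$ gives $\mathsf H^2(P,P_{t_0})\lesssim t_0^{\alpha_0/2}\lesssim1/n$. With (2), this yields
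$$\mathsf H^2(P,P^h)\lesssim\mathcal E_P(h)+1/n.\tag{8}$$

### C.2 Circuits and batched evaluation

Circuits consist of binary AND gates and NOT gates.

**Lemma 5.** Suppose a circuit with $\Gamma$ gates and depth $D$ reads $O(1)$ numbers in $[-2^b,2^b)$, truncated to multiples of $2^{-b}$, and outputs $O(1)$ numbers in the same format. Then a network with $S\lesssim(\Gamma+b)(D+b)$ and $L\lesssim D+b+\log\Gamma$ agrees with it whenever all inputs are at distance at least $2^{-3b}$ from $2^{-b}\mathbb Z$.

*Proof.* Rescale an input to $u\in[0,1)$ and put $\lambda=2^{4b+1}$. Under the distance condition, its first binary digit is
$$\mathrm{ReLU}\bigl(\lambda(u-\tfrac12)+1\bigr)-\mathrm{ReLU}\bigl(\lambda(u-\tfrac12)\bigr).$$
Replace $u$ by $2u$ minus this digit, and repeat to extract all $2b+1$ digits. On bits, AND is $\mathrm{ReLU}(x+x'-1)$, NOT is $\mathrm{ReLU}(1-x)$, and $\mathrm{ReLU}(x)$ carries a value to the next layer. The outputs are affine in the output bits. ∎

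**Lemma 6.** Let $f$ be as in Assumption 2, and let $n^{-1/2}\le\epsilon\le1$. There are an integer $b\lesssim\Lambda$ with $2^b\ge R^2$, and a function $\tilde f:[0,1)^d\to[0,1)$ constant on dyadic cells of side $2^{-b}$, such that:

* $\|\tilde f-f\|_\infty\lesssim\epsilon$;
* for every $m\le n$, a circuit of size $\lesssim(m+\epsilon^{-\kappa})\Lambda^C$ and depth $\lesssim\Lambda^C$ evaluates $\tilde f$ at any $m$ input cells.

*Proof.* **Step 1: Tables.** Take $b$ to be a sufficiently large multiple of $\lceil\Lambda\rceil$. For each coordinate of $g_i$, partition its active variables by a dyadic grid of mesh $\sigma_i\asymp\epsilon^{1/(s_i\alpha_i)}$. For each cell, tabulate the Taylor polynomial of degree $\lceil s_i\rceil-1$, with coefficients rounded to multiples of $2^{-b}$. The table has $\lesssim\epsilon^{-\kappa}$ entries of $O(b)$ bits.

Define $\tilde f$ by truncating the input and evaluating these polynomials layer by layer. Each result is rounded to $2^{-b}\mathbb Z\cap[0,1)$. The error $e_i$ after layer $i$ satisfies $e_0\le2^{-b}$ and
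$$e_i\lesssim e_{i-1}^{\min\{s_i,1\}}+\sigma_i^{s_i}+2^{-b}.$$
Hence $e_J\lesssim\sum_i\sigma_i^{s_i\alpha_i}+2^{-b\alpha_0}\lesssim\epsilon$. The arithmetic costs $\lesssim\Lambda^C$ gates per point.

**Step 2: Simultaneous lookups.** It remains to perform $m$ lookups in a table with $N$ entries. Form one record for each entry and one for each query. A record holds an address, its type, its original position and a payload. Only the table records start with a filled payload.

Sort the records by address, placing each table record before its queries. Batcher's network [18] sorts $m+N$ records in $O(\log^2(m+N))$ rounds of disjoint comparisons.

Next, in round $j=0,\dots,\lceil\log_2(m+N)\rceil$, each unfilled record inspects the record $2^j$ places to its left. It copies that payload if the payload is filled and the addresses agree. By induction, after round $j$ every query at distance less than $2^{j+1}$ from its table record is filled.

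Finally, sort by original position. Every round has size $\lesssim(m+N)\Lambda^C$ and depth $\lesssim\Lambda^C$. ∎

### C.3 Proof of Theorem 2

**Upper bound.** Take $\epsilon=n^{-1/(2+\kappa)}$. Apply Lemma 6 with $m=1$, and then Lemma 5. Clip the output to $[0,1]$ and divide by $\|f\|_2$.

The exceptional inputs have volume $\lesssim2^{-2b}$. So the resulting network $g$ has $\|g-\sqrt p\|_2\lesssim\epsilon$, with $S\lesssim\epsilon^{-\kappa}\Lambda^C$ and $L\lesssim\Lambda^C$. Since $p\le K^2$ and $M=n^2$, Corollary 1 applies for large $n$. It gives $\mathbb E\,\mathcal E_P(\widehat h)\lesssim\epsilon^2\Lambda^C$, and (8) concludes.

**Lower bound.** We adapt the construction of [9]. Let $r=r_i$ and $s^*=s_i\alpha_i$, so that $\kappa=r/s^*$. Partition $[0,1]^r$ into cubes of side $\sigma$, with $1/\sigma$ even, and group the cubes in pairs. Choose one cube from each pair.

Let the layers before $i$ pass on the first $r$ coordinates. Let layer $i$ output $c_0\sigma^{s_i}\sum_j\psi((x-x_j)/\sigma)$. Here $x_j$ runs over the corners of the chosen cubes, $\psi\ge0$ is a nonzero smooth bump supported in $(0,1)^r$, and $c_0$ is small. Let each later layer $l$ apply $v\mapsto v^{\min\{s_l,1\}}$. Absorb $v\mapsto(1+v)/2$ into the last layer. Then
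$$f=\tfrac12+\tfrac12c_0^{\alpha_i}\sigma^{s^*}\sum_j\psi^{\alpha_i}\bigl((x-x_j)/\sigma\bigr)$$
satisfies Assumption 2, and $\|f\|_2$ does not depend on the choices.

Changing one choice alters the density only over that pair. The change has $L^1$ norm $\gtrsim\sigma^{s^*+r}$ and squared Hellinger distance $\lesssim\sigma^{2s^*+r}$. There are $\sigma^{-r}/2$ pairs. With $\sigma\asymp n^{-1/(2s^*+r)}$, Assouad's lemma [28, Chapter 2] gives risk $\gtrsim\sigma^{s^*}\asymp n^{-1/(2+\kappa)}$. ∎

### C.4 Proof of Theorem 3

Put $\epsilon=n^{-1/(2+\max\{\kappa,2\})}$ and $m=\lceil\epsilon^{-2}\rceil$. Take $\tilde f$ and $b$ from Lemma 6.

**Step 1: A surrogate target.** On each cell of side $2^{-b}$, let $\tilde e$ be a dyadic number within $2^{-b}$ of the value of $e^{\|x\|_2^2/2}$ at the corner, computed by a circuit of size $\lesssim\Lambda^C$. Define $Q$ by
$$dQ/d\gamma\propto\tilde f^2\,\tilde e\,\mathbf 1_{[0,1)^d}.$$
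Then $\mathsf H(P,Q)\lesssim\epsilon$ and $dQ/d\gamma\lesssim1$. Lemma 3(a) gives $\mathbb E\,\mathcal E_Q(h^{\rm MC})\lesssim V\epsilon^2$.

**Step 2: A circuit for $h^{\rm MC}$.** Suppose that $\|y\|_\infty$ and all $\|\xi_j\|_\infty$ are at most $R$. The functions $x_j$ and $(x_j-y)/\sqrt t$ then have partial derivatives bounded by $R^2$ for $t\ge t_0/2$.

Hard-wire the $\xi_j$ and read $(y,t)$, all to precision $2^{-4b}$. The circuit has three stages.

1. For all $j$ in parallel, compute $x_j$ and $\Pi((x_j-y)/\sqrt t)$ within $2^{-2b}$.
2. Evaluate $\tilde f^2\tilde e\,\mathbf 1_{[0,1)^d}$ on the $m$ resulting cells, using Lemma 6.
3. Form the two sums in $h^{\rm MC}$ by binary trees and divide, returning $0$ if all weights vanish.

Lemma 5, applied with $4b$ in place of $b$, gives a network with
$$|F|\lesssim(\epsilon^{-2}+\epsilon^{-\kappa})\Lambda^C.$$
If some $\|\xi_j\|_\infty>R$, take $F=0$ instead.

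**Step 3: Exceptional inputs.** The weights in stage 2 are exact unless a coordinate of some $x_j$ lies within $2^{-2b}$ of $2^{-b}\mathbb Z$. Outside this event, the exceptional set of Lemma 5, and the tail events above, we have $\|h_F-h^{\rm MC}\|_\infty\lesssim1/R$.

A Gaussian variable of variance at least $t_0/2$ lies within $\varepsilon$ of $\sigma\mathbb Z$ with probability at most $C\varepsilon(\sigma^{-1}+t_0^{-1/2})$. This applies to the coordinates of $x_j$ given $y$, and to those of $y$ given the clean sample. The same neighborhood has $dt/t$-measure at most $C\varepsilon(\Lambda/\sigma+1/t_0)$.

By (4) and a union bound, all exceptions together have measure $\lesssim\Lambda/R$ under $\gamma^{\otimes m}(d\xi)\,Q_t(dy)\,dt/t$. Therefore $\mathbb E\,\mathcal E_Q(h_F)\lesssim V\epsilon^2$. Fix $\xi_1,\dots,\xi_m$ for which this bound holds.

**Step 4: Conclusion.** Lemmas 2 and 1 give
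$$\mathbb E\bigl[\mathcal E_P(\widehat h)+|\widehat F|/n\bigr]\lesssim\Lambda^C\Bigl(\epsilon^2+\frac{\epsilon^{-2}+\epsilon^{-\kappa}}n\Bigr)\lesssim\Lambda^C\epsilon^2.\tag{9}$$
Now apply (8). ∎

## D The Barrier for Feedforward Networks

### D.1 Simulating a sampler with few network evaluations

Index the sampler by its noise level, writing $Y_t=\widehat Y_{T-t}$.

**Lemma 7.** Let $h$ be a Lipschitz predictor. Let $g:\mathbb R^d\to[0,1]$ be smooth and compactly supported, with $\|\nabla^jg\|_\infty\le t_0^{-j/2}$ for $j=1,2$. Put $u_t(y)=\mathbb E[g(Y_{t_0})\mid Y_t=y]$. With constants depending only on $d$:

(i) $\|\nabla u_t\|_\infty\lesssim\Lambda/\sqrt t$.

(ii) Started at any $(y,t)$, scheme (11) below uses $\lesssim\Lambda^{16}$ evaluations of $h$. Its output $\widetilde Y$ satisfies $|\mathbb Eg(\widetilde Y)-u_t(y)|\lesssim\Lambda^{-1/4}$.

*Proof.* Let $\phi_t=h(\cdot,t)/\sqrt t$ and $\lambda_t=\Lambda/\sqrt t$, so that $\|\phi_t\|_\infty\lesssim\lambda_t$.

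**Step 1: Regularity.** The drift is bounded and Lipschitz. Hence $u$ is the classical solution, with bounded gradient, of the Kolmogorov equation $\partial_tu=\frac12\Delta u+\phi\cdot\nabla u$ with $u_{t_0}=g$. Duhamel's formula reads
$$u_t=\varphi_{t-t'}*u_{t'}+\int_{t'}^t\varphi_{t-\tau}*(\phi_\tau\cdot\nabla u_\tau)\,d\tau.\tag{10}$$
Write $[\cdot]_{1/2}$ for the Hölder seminorm of exponent $1/2$. For bounded $v$,
$$\|\nabla\varphi_\tau*v\|_\infty\lesssim\tau^{-1/2}\|v\|_\infty,\qquad[\nabla\varphi_\tau*v]_{1/2}\lesssim\tau^{-3/4}\|v\|_\infty .$$

Let $A=\sup_t\|\nabla u_t\|_\infty/\lambda_t$, which is finite. For $\theta\in(0,1]$, take $t'=\max\{t_0,t-\theta\lambda_t^{-2}\}\ge t/2$. Bound the first term of (10) using $|u|\le1$ if $t'>t_0$, and using the derivatives of $g$ otherwise. This gives $A\lesssim\theta^{-1/2}+\theta^{1/2}A$. A small constant $\theta$ yields $A\lesssim1$, proving (i).

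Using (10) again with $\theta=1$ gives $[\nabla u_t]_{1/2}\lesssim\lambda_t^{3/2}$.

**Step 2: One step.** From level $t$, take the step length $\tau=\min\{\Lambda^{-15}t,\,t-t_0\}$. With a fresh Brownian motion $B$ and an independent $\vartheta$ uniform on $[0,\tau]$, update
$$y\ \longmapsto\ y+B_\tau+\tau\,\phi_{t-\vartheta}(y+B_\vartheta).\tag{11}$$
The exact transition is $y+B_\tau+\int_0^\tau\phi_{t-\vartheta}(Y_{t-\vartheta})\,d\vartheta$. Both have the form $y+B_\tau+v$ with $\|v\|_2\lesssim\lambda_t\tau$.

Put $\zeta=\lambda_t^2\tau\le\Lambda^{-13}$. By Step 1, in both cases
$$\mathbb E\,u_{t-\tau}(y+B_\tau+v)=\mathbb E\,u_{t-\tau}(y+B_\tau)+\nabla u_{t-\tau}(y)\cdot\mathbb Ev+O(\zeta^{5/4}).$$
By Girsanov's theorem and Pinsker's inequality, the laws of $Y_{t-\vartheta}$ and $y+B_\vartheta$ differ by $\lesssim\sqrt\zeta$ in total variation for each $\vartheta$. The two values of $\mathbb Ev$ therefore differ by $\lesssim\lambda_t\tau\sqrt\zeta$.

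The error of one step is thus $\lesssim\zeta^{5/4}+\zeta^{3/2}\lesssim\Lambda^{-65/4}$, uniformly in $y$. There are $\lesssim\Lambda^{16}$ steps, and summing their errors proves (ii). ∎

### D.2 Proof of Proposition 1

**Step 1: Encoding.** Put $s=k/\kappa>1$. Choose $d>k$ with $2s^2(c+1)\le\delta d$, and let $m=\lceil N/d\rceil$. Pad $a$ and $z$ with unused variables, and split each into $d$ blocks. Read the blocks as integers $0\le a_i<2^{cm}$ and $0\le z_i<2^m$. The final circuit sets the unused bits of $a$ to zero.

Let $\rho=2^{-cm-1}$ and $\sigma=2^{-m}\rho/2$. Define coarse and fine cubes by
$$\mathcal K_a=\rho a+[0,\rho)^d,\qquad \mathcal K_{a,z}=\rho a+\tfrac\rho4\mathbf 1+\sigma z+[0,\sigma)^d .$$
The coarse cubes tile $[0,\frac12)^d$. For fixed $a$, the fine cubes tile $\rho a+[\rho/4,3\rho/4)^d$.

**Step 2: The density.** Fix a smooth $\psi:\mathbb R^k\to[0,1]$ that is supported in $[\frac14,\frac34]^k$ and equals $1$ on $[\frac13,\frac23]^k$. For $I\subset\{1,\dots,d\}$ with $|I|=k$, put
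$$\psi_I(x_I)=\sigma^s\sum\psi\Bigl(\frac{x_I-\rho a_I-\frac\rho4\mathbf 1-\sigma z_I}\sigma\Bigr).$$
The sum is over the pairs $(a_I,z_I)$ that satisfy every clause whose variables all lie in the blocks $I$. Let $\bar\psi$ be the average of these $\binom dk$ functions.

Fix smooth functions $\theta,\chi:\mathbb R\to[0,1]$ as follows. The function $\theta$ is $0$ on $(-\infty,1-1/\binom dk]$ and $1$ on $[1,\infty)$. The function $\chi$ is $0$ on $[0,\frac12]$ and $1$ on $[\frac34,1]$. Let $P_\Phi$ have density proportional to $f^2$, where
$$f(x)=\tfrac12\bigl[\sigma^{s^2}\theta\bigl(\bar\psi(x)/\sigma^s\bigr)+\chi(x_1)\bigr].$$

This is a composition of three layers, with $x_1$ carried along. Their arities are $k,\binom dk,2$, and their smoothness orders are $s,\binom dk/\kappa,s$. The smoothness constants do not depend on $N$ or $\Phi$, and $\|f\|_2\ge1/4$. So all the laws $P_\Phi$ lie in one class with exponent $\kappa$.

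If $x\in\mathcal K_a$ and $f(x)>0$, then every $\psi_I(x_I)$ is positive. Each clause lies in some set $I$ of blocks. Hence $x$ lies in $\mathcal K_{a,z}$ for a witness $z$, at distance at least $\sigma/4$ from its boundary.

Conversely, $f=\sigma^{s^2}/2$ on the middle third of every witness cube. So for each satisfiable $a$,
$$P_\Phi(\mathcal K_a)\gtrsim\sigma^{2s^2+d}\gtrsim2^{-(c+1+\delta)N}.\tag{12}$$

**Step 3: Good instances.** Write $P=P_\Phi$ and $Q=P^{h_F}$. Call a satisfiable $a$ *good* if
$$\int_{\mathcal K_a}(\sqrt p-\sqrt q)^2\le P(\mathcal K_a)/100.$$
By (12), the number of satisfiable $a$ that are not good is $\lesssim2^{(c+1+\delta)N}\mathsf H^2(P,Q)$. It therefore suffices to find witnesses for all good $a$.

Fix a good $a$. Choose a smooth $g$ with values in $[0,1]$ and $\|\nabla^jg\|_\infty\lesssim\sigma^{-j}$ for $j=1,2$, such that:

* $g=1$ on the support of $P$ in $\mathcal K_a$;
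* $g$ is nonzero only inside witness cubes $\mathcal K_{a,z}$, at distance at least $\sigma/8$ from their boundaries.

Since $N^2\lesssim\log(1/t_0)\asymp\Lambda\lesssim N^4$, Lemma 7 applies to $g$ for large $N$. The triangle inequality in $L^2$ gives
$$Qg\ge0.81\,P(\mathcal K_a),\qquad Q(\mathcal K_a)\le1.21\,P(\mathcal K_a).$$

**Step 4: A successful starting point.** Let $t_*=(\rho/\Lambda^2)^2$ and $\mathcal K'_a=\rho a+[\rho/8,7\rho/8]^d$. Between levels $t_*$ and $t_0$, the drift moves each coordinate by at most $2\rho/\Lambda$. So the sampler moves by less than $\rho/8$ in the supremum norm, except with probability at most $e^{-\Lambda}$. It follows that
$$Qg\le\Bigl(\max_{\mathcal K_a'}u_{t_*}\Bigr)\Pr(Y_{t_*}\in\mathcal K'_a)+e^{-\Lambda},\qquad \Pr(Y_{t_*}\in\mathcal K_a')\le Q(\mathcal K_a)+e^{-\Lambda}.$$
By (12), $e^{-\Lambda}=o(P(\mathcal K_a))$. Hence $\max_{\mathcal K_a'}u_{t_*}\ge1/2$.

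By Lemma 7(i), $u_{t_*}\ge1/3$ on a ball in $\mathcal K_a$ of radius $\gtrsim\rho/\Lambda^3$. Start scheme (11) at level $t_*$ from a uniform point of $\mathcal K_a$. By Lemma 7(ii), its output satisfies $g(\widetilde Y)>0$ with probability $\gtrsim\Lambda^{-3d}$.

**Step 5: The circuit.** Run $\lceil N^2\Lambda^{3d}\rceil$ independent trials, using the same offsets, random times and Brownian increments for every $a$. For each good $a$, all trials fail with probability $e^{-\Omega(N^2)}$. By a union bound, some realization succeeds for every good $a$ and has all Brownian increments bounded by $1$. Hard-wire this realization.

Let $F\in\mathcal{NN}(S,L)$ with $SL^2=|F|$. Each step (11) amplifies errors by at most $2^{O(L^2+\Lambda)}$, and all intermediate values obey the same bound. Fixed-point arithmetic with $L^2N^{O(1)}$ bits therefore computes every endpoint within $\sigma/16$.

One network evaluation uses $O(S)$ arithmetic operations. By the Schönhage–Strassen algorithm, multiplying $b$-bit integers takes $O(b\log^2b)$ gates. As $L^2\le2^N$, all trials together take $|F|N^{O(1)}$ gates.

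Finally, read a candidate $z$ from the fine cube containing each endpoint, test $\Phi(a,z)$, and output a candidate that passes. This circuit finds a witness for every good $a$. ∎

### D.3 Proof of Theorem 4

Let $\delta=\min\{\eta/2,1/12\}$. Take $k,c$ and the formulas $\Phi$ from Assumption 3, and take the class from Proposition 1. Put $P=P_\Phi$ and $n=\lceil2^{(2-6\delta)N}\rceil$.

If $|F|\le n^{(1+\delta)/2}$, then $|F|\le2^{(1-2\delta)N}$ for large $N$. The circuit of Proposition 1 then has size at most $2^{(1-\delta)N}$, so it fails on at least a $2^{-\delta N}$ fraction of all $a$. Therefore
$$\mathsf H(P,P^{h_F})\gtrsim2^{-(1+2\delta)N/2}\ge n^{-\frac{1+2\delta}{4(1-3\delta)}}\ge n^{-1/4-5\delta/3}.$$
Since $5\delta/3<\eta$, this proves (i) for large $N$.

By (9), $\mathbb E|\widehat F|\lesssim n^{1/2}\Lambda^C$. Markov's inequality shows that $|\widehat F|\le n^{(1+\delta)/2}$ with probability at least $1/2$ for large $N$. Thus (i) implies (ii). ∎
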